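# Global convergence of mean-based Newton's methods for convex functions: sharp exponents and a fourth-order method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\alpha$-power mean Newton's method is known to converge cubically from points close enough to a simple zero. This work determines when the closeness assumption can be dropped for convex functions in $C^1(\mathbb R)$ that have a zero. For the class with nonvanishing derivative, convergence holds from every starting point if and only if $\alpha\ge\alpha_*\approx0.352$. For the whole class, apart from orbits that land on a stationary point, it holds if and only if $\alpha\ge1$. Both thresholds follow from a necessary and sufficient criterion for arbitrary continuous homogeneous means. The criterion also yields a rational method with the same three evaluations that is globally convergent in this sense and has the optimal order four at simple zeros of $C^4$ functions.

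*Keywords:* Variants of Newton's method; Power mean; Convex functions; Global convergence; Optimal order

## 1. Introduction

The standard iteration for a scalar equation $f(x)=0$ is Newton's method,

$$x_{n+1}=N(x_n),\qquad N(x)=x-\frac{f(x)}{f'(x)}.\tag{1}$$

Its order at a simple zero is two. When $f\in C^1(\mathbb R)$ is convex and has a zero, it also converges from every point at which $f'\ne0$.

The order rises to three if $f'(x_n)$ is replaced by the arithmetic or harmonic mean of $f'(x_n)$ and $f'(N(x_n))$, or by the derivative at the midpoint [1–3]. Zhou [4, Theorem 3] proved this for every power mean, provided that $x_0$ is close enough to the zero. Later work treats Stolarsky, Gini and Lehmer means [5,6] and reaches order six with a fourth evaluation [7]. Moving the second node gives order four with three evaluations [8,9]. This order is the largest possible, by the Kung–Traub conjecture [10], now proved in full by Colbrook [11].

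These convergence theorems are local, and semilocal results such as [12] still restrict the starting point. Nonlocal theorems are available for methods that use higher derivatives, under conditions involving $f'''$ [13,14]. We know of no earlier result deciding which mean-based methods keep the global convergence of (1) on convex functions. We answer this question for all continuous homogeneous means, and we show that this global convergence is compatible with order four at the cost of the method of [4].

Sections 2 and 3 introduce the notation and the methods. Section 4 contains the criterion (Theorem 5), the two sharp exponents (Theorem 6) and the fourth-order result (Theorem 8). It also shows that every mean works when $f'$ is convex too, for example beyond the last stationary point of a polynomial with only real zeros (Theorem 9). Section 5 gives examples.

## 2. Fundamental concepts

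**Definition 1.** Let $x_n\to\beta$, and let $e_n=x_n-\beta$ be the signed error. The *order* of convergence is at least $k$ if $e_{n+1}=O(|e_n|^k)$. At a simple zero $\beta$ we write $c_k=f^{(k)}(\beta)/(k!f'(\beta))$.

**Definition 2.** A *mean* is a continuous function $M$ on $(0,\infty)^2$, homogeneous of degree one, such that

$$\min(a,b)\le M(a,b)\le\max(a,b).$$

Neither symmetry nor monotonicity is required. We put $m(t)=M(1,t)$. The *power means* are

$$M_\alpha(a,b)=\Big(\frac{a^\alpha+b^\alpha}2\Big)^{1/\alpha}\quad(\alpha\ne0),\qquad M_0(a,b)=\sqrt{ab}.$$

They are nondecreasing in $\alpha$ and lie strictly between $a$ and $b$ when $a\neq b$ (see [15]).

**Definition 3.** Let $\mathcal C$ be the class of convex functions $f\in C^1(\mathbb R)$ having a zero, and let $\mathcal C_+$ consist of those whose derivative never vanishes. A *breakdown point* is a point $x$ with $f'(x)=0\ne f(x)$. A method is *globally convergent* on one of these classes if, for each $f$ in the class, every orbit that meets no breakdown point converges to a zero of $f$.

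Functions in $\mathcal C_+$ have no breakdown points, so on $\mathcal C_+$ this means convergence from every real starting point.

## 3. Description of the methods

Fix a mean $M$ and a number $\theta\in(0,1]$. We study the iteration $x_{n+1}=\varphi(x_n)$, where

$$\varphi(x)=x-\frac{u}{m(t)},\qquad u=\frac{f(x)}{f'(x)},\quad w=x-\theta u,\quad t=\frac{f'(w)}{f'(x)},\tag{2}$$

and $\varphi(x)=x$ at the zeros of $f$. Each step uses one value of $f$ and two of $f'$. The method is invariant under affine changes of variable and under multiplication of $f$ by a nonzero constant. All results therefore apply to concave functions as well.

For $\theta=1$ and $M=M_\alpha$, (2) is the *power mean Newton's* (PN) method of [4]. The cases $\alpha=1$ and $\alpha=-1$ are the arithmetic (AN) and harmonic (HN) mean methods. The midpoint method has $\theta=\frac12$ and $M(a,b)=b$. We also introduce the *rational mean Newton's* (RN) method,

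$$\theta=\frac23,\qquad M(a,b)=\frac{a+b}2+\frac{ab\,(b-a)}{7a^2-19ab+16b^2}.\tag{3}$$

For $f\in\mathcal C$, the map $\varphi$ is defined except at breakdown points. To check this, we may assume $f'(x)>0$. If $f(x)<0$, then $w>x$ and $t\ge1$. If $f(x)>0$ and $\beta$ is the largest zero, convexity gives $\beta\le N(x)\le w<x$. Either $w>\beta$, so that $f'(w)>0$, or $f$ is affine on $[\beta,x]$, so that $t=1$. In both cases $0<t\le1$.

If $f$ and $m$ are real analytic, only countably many starting points lead to a breakdown. Indeed, there is then at most one breakdown point. On each side of it $\varphi$ is analytic and fixes a zero of $f$, so it takes any other value at most countably often.

## 4. Convergence analysis

We first need a variant of Coppel's theorem [16] that a continuous self-map of a compact interval without two-cycles has only convergent orbits.

**Lemma 4.** *Let $J=(\gamma,\infty)$ with $\gamma\ge-\infty$, and let $\beta\in J$. Let $\varphi:J\to\mathbb R$ be continuous, with $\varphi(\beta)=\beta$ and $(\varphi(x)-x)(\beta-x)>0$ for $x\ne\beta$. Suppose that $J$ contains no crossing pair, that is, no points with*

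$$y<\beta<x,\qquad\varphi(x)\le y,\qquad\varphi(y)\ge x.$$

*Then every orbit starting in $(\gamma,\beta)$ stays in $J$, and every orbit that stays in $J$ converges to $\beta$.*

**Proof.** Let $\gamma<x_0<\beta$, and suppose that $k\ge1$ is the first index with $x_k\le x_0$. Then no earlier term equals $\beta$, and $x_{k-1}>\beta$. Let $j<k-1$ be the last index with $x_j<\beta$. We have $x_{j+1}\ge\dots\ge x_{k-1}$ and $x_k\le x_0\le x_j$, so $x_j,x_{k-1}$ is a crossing pair. Hence all later terms exceed $x_0$, which proves the first assertion.

Apply this argument and its mirror image to the tails of an orbit in $J$. The terms to the left of $\beta$ increase, and those to the right decrease. An orbit that eventually stays on one side converges to a fixed point, which must be $\beta$. If it changes sides infinitely often, the two subsequences have limits $\bar y\le\beta\le\bar x$ with $\varphi(\bar y)=\bar x$ and $\varphi(\bar x)=\bar y$. Since there is no crossing pair, one limit equals $\beta$, and then so does the other. □

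For $0<t<1\le T$, put

$$p=\theta m(T),\qquad \sigma=\frac{m(T)}T,\qquad q=1-\theta m(t),\qquad r=1-\frac{1-\theta+\theta t}{t}\,m(t).\tag{4}$$

The proof below shows that $r$ bounds the fraction of a step that can lie beyond the zero.

**Theorem 5.** *Let $M$ be a mean and $0<\theta\le1$.*

*(a) Method (2) is globally convergent on $\mathcal C_+$ if and only if*

$$r\le\min\Big\{p,\ \frac\sigma t,\ \sigma+\frac{1-t}t\max(p-q,0)\Big\}\quad\text{for all }0<t<1\le T.\tag{5}$$

*(b) It is globally convergent on $\mathcal C$ if and only if (5) holds and $r\le\frac12$ for all $t\in(0,1)$.*

*If the relevant condition fails, some $C^\infty$ function in the class produces a two-cycle. For $\theta=1$, condition (5) is equivalent to*

$$\sup_{0<t<1}t\,\big(1-M(1,t)\big)\le\inf_{0<b\le1}M(b,1).\tag{6}$$

**Proof.** From (4) and $m(t)\ge t$ we get

$$r\le q<1,\qquad r=1-\frac{m(t)}t+\frac{1-t}t(1-q)\le\frac{1-t}t(1-q).\tag{7}$$

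Thus, when $p\ge1$, only the middle term in (5) can be smaller than $r$. For $\theta=1$ we always have $p\ge1$, $r=1-m(t)$ and $\sigma=M(1/T,1)$. This gives (6).

*Sufficiency in (a).* Let $f\in\mathcal C$ have a zero $\beta$ in $J=\{f'>0\}$. We show that (5) excludes crossing pairs in $J$. Suppose there is one, and normalize so that $y=0$, $x=1$ and $f'(1)=1$. Set

$$u=f(1),\quad v=-\frac{f(0)}{f'(0)},\quad Q=1-\theta u,\quad P=\theta v,$$

$$t=f'(Q),\quad B=f'(P),\quad T=\frac B{f'(0)},\quad \Sigma=\frac vT,\quad R=1-\frac{1-\theta+\theta t}t\,u.$$

The crossing inequalities say that $u\ge m(t)$ and $v\ge m(T)$. Since $1-u=N(1)\ge\beta>0$, we have $0<Q<1$ and $m(t)<1$. Hence $0<t<1\le T$, and

$$P\ge p,\qquad \Sigma\ge\sigma,\qquad Q\le q,\qquad R\le r.\tag{8}$$

Also $\int_0^1f'=f(1)-f(0)=u+B\Sigma$.

Between consecutive nodes of $\{0,P,Q,1\}$, bound $f'$ by its value at the right endpoint. Since $tQ+1-Q=u+tR$, the integral of this upper step function over $[0,1]$ is

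$$I^+=u+tR-D,\qquad D=\begin{cases}(t-B)P,&P\le Q,\\(1-B)(P-Q),&Q<P<1,\\0,&P\ge1.\end{cases}$$

The step function is at most $t$ near $0$ and equals $1$ near $1$, whereas $f'$ is continuous. Therefore $\int_0^1f'<I^+$, that is,

$$B\Sigma+D<tR.\tag{9}$$

There are three cases.

- If $P\le Q$, then $0<B\le t$, and (9) gives $\min(P,\Sigma)<R$.
- If $Q<P<1$, then $t\le B\le1$. The left side of (9) is affine in $B$, so (9) also holds with $B=1$ or with $B=t$. Thus $\Sigma/t<R$ or $\Sigma+(1-t)(P-Q)/t<R$.
- If $P\ge1$, then $B\ge1$, and $\Sigma/t<R$.

By (8), each case contradicts (5). For $f\in\mathcal C_+$ we may assume $J=\mathbb R$, and Lemma 4 gives convergence.

*Necessity in (a).* Let (5) fail at $(t,T)$. Then $0<r\le q<1$. Take $u=m(t)$ and $v=m(T)$, so that equality holds throughout (8). Choose $B$ satisfying (9) as follows.

- If $p\le q$ and $\sigma<r$, take $B=t$.
- If $p\le q$ and $\sigma\ge r$, then $p<r\le q$. Take $B\in(0,t)$ small.
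- If $q<p<1$, take $B=t$ when this value satisfies (9). Otherwise $\sigma<tr$, and we take $B=1$.
- If $p\ge1$, then $\sigma<tr$ by (7). Take $B=1$.

The data

$$g(0)=B/T,\qquad g(p)=B,\qquad g(q)=t,\qquad g(1)=1$$

are consistent and nondecreasing, since $B/T\le B$ and $B/T\le B\sigma<tr<t$. The bounded, positive, nondecreasing $C^\infty$ functions on $\mathbb R$ with these values form a convex set. Their integrals over $[0,1]$ come arbitrarily close to $I^+$ and to the integral $I^-$ of the lower step function, so they take every value in $(I^-,I^+)$.

We claim that $I^-<u+B\sigma<I^+$. The second inequality is (9). Except when $q<p<1$ and $B=1$, we have $I^-\le t\le u$. In that remaining case (9) fails for $B=t$, and so

$$I^-\le tp+1-p=u+tr-(1-t)(p-q)\le u+t\sigma<u+\sigma.$$

This proves the claim.

Choose $g$ with $\int_0^1g=u+B\sigma$, and let $f(s)=-B\sigma+\int_0^sg$. Then $f\in\mathcal C_+$, $f(1)/f'(1)=m(t)$ and $f(0)/f'(0)=-m(T)$. The second nodes belonging to $1$ and $0$ are $q$ and $p$, with derivative ratios $t$ and $T$. Hence $\varphi(1)=0$ and $\varphi(0)=1$.

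*Sufficiency in (b).* Consider an orbit that meets neither a zero nor a breakdown point. If $f(x_k)<0$ for some $k$, we may assume $f'(x_k)>0$. Then $J=\{f'>0\}$ contains a zero $\beta>x_k$ and, as shown above, no crossing pair. Lemma 4 gives convergence.

It remains to treat orbits with $f(x_n)>0$ for all $n$. Let $f(x)>0$ and, say, $f'(x)>0$. Let $\beta$ be the largest zero, and use the notation of (2). Then

$$u=\frac1{f'(x)}\int_\beta^xf'\le\theta u+t(x-\theta u-\beta),$$

with strict inequality if $t<1$. For $t<1$ this yields

$$0<x-\varphi(x)=\frac u{m(t)}<\frac{x-\beta}{1-r}\le2(x-\beta),$$

while for $t=1$ the step is $u\le x-\beta$. Thus $\varphi(x)$ is strictly closer than $x$ to every zero of $f$.

The orbit is therefore bounded. Let $x^*$ be an accumulation point. If $f(x^*)>0$, then $\varphi(x^*)$ is another accumulation point, strictly closer to a fixed zero. This is impossible, since the distances of the iterates to that zero converge. So $x^*$ is a zero, and $|x_n-x^*|$ decreases to $0$.

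*Necessity in (b).* Condition (5) is necessary because $\mathcal C_+\subset\mathcal C$. Suppose that $r>\frac12$ for some $t$, so that $q>\frac12$. Consider the odd nondecreasing $C^\infty$ functions with $g(q-\frac12)=t$ and $g(\frac12)=1$. The supremum of $\int_0^{1/2}g$ over them is

$$t(q-\tfrac12)+1-q=m(t)+t(r-\tfrac12)>m(t).$$

Choose $g$ with integral greater than $m(t)$. Then $f(s)=m(t)+\int_{1/2}^sg$ is even and convex, $f(0)<0<f(\frac12)$, and $\varphi(\pm\frac12)=\mp\frac12$. □

**Theorem 6.** *The equation*

$$2^{-1/\alpha}=\max_{0\le t\le1}\ t\Big(1-\Big(\frac{1+t^\alpha}2\Big)^{1/\alpha}\Big)\tag{10}$$

*has exactly one positive solution $\alpha_*$, and $\frac13<\alpha_*<\frac12$. Moreover:*

*(a) PN is globally convergent on $\mathcal C_+$ if and only if $\alpha\ge\alpha_*$.*

*(b) PN is globally convergent on $\mathcal C$ if and only if $\alpha\ge1$.*

*(c) PN has an attracting two-cycle for some real analytic $f\in\mathcal C_+$ if $\alpha<\alpha_*$, and for some polynomial $f\in\mathcal C$ if $\alpha<1$. It then fails on a nonempty open set of starting points.*

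**Proof.** Denote the left and right sides of (6) by $\lambda(\alpha)$ and $\mu(\alpha)$. We always have $\lambda(\alpha)>0$, while $\mu(\alpha)=0$ for $\alpha\le0$. For $\alpha>0$, the function $\mu(\alpha)=2^{-1/\alpha}$ is continuous and strictly increasing, and $\lambda$ is continuous and nonincreasing. The choice $t=27/64$ gives

$$\lambda(\tfrac13)\ge\frac{4563}{32768}>\frac18=\mu(\tfrac13).$$

Since $m(t)>t$ on $(0,1)$, we also have $\lambda(\frac12)<\frac14=\mu(\frac12)$. This proves the statement about $\alpha_*$, and (a) follows from Theorem 5. The condition $r\le\frac12$ reads $m(t)\ge\frac12$ on $(0,1)$, which holds exactly when $\alpha\ge1$. This gives (b).

For (c) we refine the two constructions in the proof of Theorem 5. In the first, $\sigma<tr<1$ forces $T>1$, so $p>1$. We may therefore take $B$ slightly larger than $1$ and keep all the required inequalities.

In either construction, let $x$ be the right point of the cycle and $w$ its second node. We can require in addition that $g$ be constant near $w$ and that

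$$g'(x)=\kappa:=\frac{1-m(t)}{\partial_1M_\alpha(1,t)}>0.$$

These local requirements preserve the convexity of the set of admissible $g$, and they do not change the infimum or supremum of its integrals. Near $x$ we now have $\varphi(s)=s-f(s)/M_\alpha(g(s),t)$, with $f(x)=m(t)$ and $g(x)=1$. Hence

$$\varphi'(x)=1-\frac{1-\kappa\,\partial_1M_\alpha(1,t)}{m(t)}=0.$$

The cycle has multiplier zero. By the implicit function theorem, an attracting cycle persists under $C^2$-small changes of $f$ on a compact interval containing all the nodes in its interior.

In the first construction, convolve $g$ with a narrow Gaussian. This keeps it positive and nondecreasing and makes it analytic. In the second, replace $f''$ by the square of a polynomial uniformly close to $\sqrt{f''}$ on that interval, keeping $f(0)$ and $f'(0)$. In both cases $f$ still changes sign. □

At a simple zero of a smooth function, the orbits in Theorem 6(a),(b) converge cubically by [4]. The next lemma collects the known local conditions for orders three [4–6] and four [8,9], with a proof for completeness.

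**Lemma 7.** *Let $f$ be $C^4$ near a simple zero, and let $m$ be $C^3$ near $1$, with $m(1+\tau)=1+m_1\tau+m_2\tau^2+O(\tau^3)$. Then $e_{n+1}=(1-2\theta m_1)c_2e_n^2+O(e_n^3)$. If $2\theta m_1=1$, then*

$$e_{n+1}=\Big[(1+4\theta^2m_2)c_2^2+\Big(\frac{3\theta}2-1\Big)c_3\Big]e_n^3+O(e_n^4).\tag{11}$$

**Proof.** Normalize $f'(\beta)=1$, and write $e=x-\beta$. Then

$$A:=\frac{f(x)}e=1+c_2e+c_3e^2+O(e^3),\qquad a:=f'(x)=1+2c_2e+3c_3e^2+O(e^3).$$

Thus $w-\beta=(1-\theta)e+\theta c_2e^2+O(e^3)$, and

$$\delta:=f'(w)-a=-2\theta c_2e+\big(2\theta c_2^2-3\theta(2-\theta)c_3\big)e^2+O(e^3).$$

The denominator of the step is $d=M(a,a+\delta)=a+m_1\delta+m_2\delta^2/a+O(e^3)$. Hence

$$d-A=(1-2\theta m_1)c_2e+\big[(2\theta m_1+4\theta^2m_2)c_2^2+(2-3\theta(2-\theta)m_1)c_3\big]e^2+O(e^3).$$

Both assertions follow from $\varphi(x)-\beta=e(d-A)/d$. □

For PN we have $m_1=\frac12$ and $m_2=(\alpha-1)/8$, so (11) gives Zhou's constant $\frac12((1+\alpha)c_2^2+c_3)$.

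**Theorem 8.** *If $\theta\ge\frac12$ and the mean satisfies $M(a,b)\ge\frac12\max(a,b)$, then (2) is globally convergent on $\mathcal C$. In particular, RN is globally convergent on $\mathcal C$. Its order is at least four at every simple zero of a $C^4$ function.*

**Proof.** The assumptions give $r\le1-m(t)\le\frac12$, $p\ge\frac12$ and $\sigma\ge\frac12$, so Theorem 5(b) applies.

For RN, put $K=7a^2-19ab+16b^2$. The form $K-2ab=7a^2-21ab+16b^2$ has discriminant $-7$. Hence $0<ab/K<\frac12$, and (3) defines a mean. If $b\ge a$, then $M\ge(a+b)/2>b/2$. If $b<a$, then

$$M(a,b)-\frac a2=\frac{b\,(5a^2-17ab+16b^2)}{2K}>0,$$

because the form in the numerator has discriminant $-31$. Finally,

$$m(1+\tau)=1+\frac\tau2+\frac{\tau(1+\tau)}{4+13\tau+16\tau^2}=1+\frac34\tau-\frac9{16}\tau^2+O(\tau^3).$$

With $\theta=\frac23$ we get $2\theta m_1=1$, and both coefficients in (11) vanish. □

By [11, Theorem 1.1], no deterministic stationary method without memory using $n$ values of $f$ or its derivatives has order above $2^{n-1}$ for all real analytic $f$ with a simple zero. The order of RN is therefore optimal.

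Order four alone does not give global convergence. If $2\theta m_1=1$, then $r$ vanishes at $t=1$ and has slope $1-\theta-1/(2\theta)<0$ there. So $r>0$ for some $t<1$, and (5) forces $\inf_{T\ge1}m(T)/T>0$. For example, the weighted power mean $m(t)=((1+3t^{-5})/4)^{-1/5}$ with $\theta=\frac23$ has order four by (11), but it is bounded and hence fails on $\mathcal C_+$.

Under one more convexity assumption, no restriction on the mean is needed.

**Theorem 9.** *Let $J=(\gamma,\infty)$ with $\gamma\ge-\infty$. Let $f$ be $C^1$ on the closure of $J$ in $\mathbb R$ and have a zero $\beta$ there. Suppose that $f'$ is positive, nondecreasing and convex on $J$, and that $f'(\gamma)=0$ if $\gamma$ is finite.*

*(a) For every mean and every $\theta\in(0,1]$, method (2) converges to $\beta$ from every $x_0\in J$.*

*(b) PN satisfies $\varphi(x)\ge\beta$ for all such $f$ and all $x>\beta$ if and only if $\alpha\ge-1$. In that case $N(N(x))\le\varphi(x)\le N(x)$.*

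**Proof.** Convexity of $f'$ gives the trapezoidal inequality

$$f(s)-f(y)\le\tfrac12(s-y)\big(f'(s)+f'(y)\big),\qquad y\le s.\tag{12}$$

Let $x>\beta$ and $z=N(x)\ge\beta$. Then $z>\gamma$, since otherwise $f$ would be affine on $[\gamma,x]$. Put $a=f'(x)$ and $b=f'(z)$. The denominator $d=M(a,f'(w))$ lies in $[b,a]$. From $f(x)=au$ and (12) we get $f(z)\ge(a-b)u/2$. Therefore

$$z\ge\varphi(x)\ge x-\frac{au}b=z-\frac{(a-b)u}b\ge z-\frac{2f(z)}b.\tag{13}$$

Suppose first that $\beta=\gamma$. Then (12) gives $f(z)\le b(z-\beta)/2$, so $\beta\le\varphi(x)\le N(x)$. The orbit is nonincreasing, and its limit is $\beta$ because $N(s)<s$ for every $s>\beta$.

Now let $\beta>\gamma$. If $y$ is in the domain of $f$ and $\varphi(x)\le y\le z$, then (13) gives $f(z)\ge b(z-y)/2$. By (12),

$$f(y)\ge-\tfrac12(z-y)f'(y).\tag{14}$$

If $\varphi(x)\le\gamma$, the choice $y=\gamma$ gives $f(\gamma)\ge0$, which is false. So $\varphi$ maps $J$ into itself. If $\varphi(x)\le y<\beta$, then (14) gives $\varphi(y)\le N(y)\le(y+z)/2<x$. There is thus no crossing pair, and Lemma 4 proves (a).

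For PN with $\alpha\ge-1$ we have $d\ge2ab/(a+b)$, so

$$\varphi(x)\ge z-\frac{(a-b)u}{2b}\ge N(z)\ge\beta.$$

For $\alpha<-1$, take $f(x)=x^2-1$ and $\beta=1$. By (11), $e_{n+1}=\frac18(1+\alpha)e_n^3+O(e_n^4)$, which is negative for small $e_n>0$. □

By Rolle's theorem, Theorem 9 applies to every monic polynomial of degree at least two with only real zeros, with $\gamma$ the largest zero of $f'$. The largest zero of $f$ may be multiple.

## 5. Numerical results

The decimals in this section are rounded illustrations, and no proof depends on them. Solving (10) gives $\alpha_*\approx0.352$.

Table 1 applies Theorem 5 to familiar methods. The left side of (6) never exceeds $\frac14$, so the rows with $\theta=1$ can be read from $\mu=\inf_{0<b\le1}M(b,1)$. For the midpoint method, $r=(1-t)/2$, $p=T/2$ and $\sigma=1$.

**Table 1.** Global convergence of methods with three evaluations

| Mean | $\theta$ | $\mu$ | Order | On $\mathcal C_+$ | On $\mathcal C$ |
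|---|---|---|---|---|---|
| Harmonic, geometric, logarithmic | 1 | 0 | 3 | no | no |
| Power, $\alpha=1/2$ | 1 | $1/4$ | 3 | yes | no |
| Heronian | 1 | $1/3$ | 3 | yes | no |
| Identric | 1 | $1/e$ | 3 | yes | no |
| Arithmetic | 1 | $1/2$ | 3 | yes | yes |
| Contraharmonic | 1 | $2\sqrt2-2$ | 3 | yes | yes |
| Midpoint method | $1/2$ | 1 | 3 | yes | yes |
| Weighted power, exponent $-5$ | $2/3$ | 0 | 4 | no | no |
| Rational mean (3) | $2/3$ | $1/2$ | 4 | yes | yes |

Failure occurs even for elementary functions. Let $f(x)=\log((1+e^x)/2)$, which belongs to $\mathcal C_+$, and apply PN with $\alpha\le0$. As $x\to\infty$, we have $N(x)\to\log2$, so $\varphi(x)/x\to1-1/m(\frac23)<0$. For $y<0$, the inequality $M_\alpha\le M_0$ gives $\varphi(y)\ge y+|f(y)|e^{-y/2}$. Hence $\varphi(\varphi(x))>2x$ for all large $x$, and these orbits are unbounded. From $x_0=30$ the first iterates are:

- HN: $-6.63,\ 257,\ -63.4,\ 1.2\times10^{27}$;
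- AN: $-5.17,\ -3.80,\ -2.49,\ -1.34$;
- RN: $0.693,\ 1.2\times10^{-3}$.

Theorem 9 covers the test functions (e), (f), (g), (i), (j) and (k) of [4], for every exponent and all the starting points used there. For the last two, reflect the variable. In particular, [4] reports no convergence within 1000 steps for $(x-1)^8-1$ with $x_0=1.5$ and $\alpha=1,2,3$. These three sequences do converge, but they start slowly: the first AN step has length about $7.7\times10^{-10}$.

## 6. Conclusion

Theorem 5 decides global convergence on $\mathcal C_+$ and on $\mathcal C$ for every method of the form (2). For power means, the closeness assumption of [4] can be removed on $\mathcal C_+$ exactly when $\alpha\ge\alpha_*$, and on $\mathcal C$, apart from breakdowns, exactly when $\alpha\ge1$. Under the assumptions of Theorem 9 it can be removed for every $\alpha$. The RN method combines global convergence on $\mathcal C$ with the optimal order four at no extra evaluation. The results concern scalar equations and give no bound on the number of steps. Such bounds, and extensions to convex systems, are left for further study.

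## References

[1] S. Weerakoon, T.G.I. Fernando, A variant of Newton's method with accelerated third-order convergence, Appl. Math. Lett. 13 (2000) 87–93.

[2] A.Y. Özban, Some new variants of Newton's method, Appl. Math. Lett. 17 (2004) 677–682.

[3] M. Frontini, E. Sormani, Some variant of Newton's method with third-order convergence, Appl. Math. Comput. 140 (2003) 419–426.

[4] X. Zhou, A class of Newton's methods with third-order convergence, Appl. Math. Lett. 20 (2007) 1026–1030.

[5] Dj. Herceg, D. Herceg, Third-order modifications of Newton's method based on Stolarsky and Gini means, J. Comput. Appl. Math. 245 (2013) 53–61.

[6] A. Cordero, J. Franceschi, J.R. Torregrosa, A.C. Zagati, A convex combination approach for mean-based variants of Newton's method, Symmetry 11 (2019) 1106.

[7] Dj. Herceg, D. Herceg, Sixth-order modifications of Newton's method based on Stolarsky and Gini means, J. Comput. Appl. Math. 267 (2014) 244–253.

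[8] P. Jarratt, Some fourth order multipoint iterative methods for solving equations, Math. Comp. 20 (1966) 434–437.

[9] C. Chun, M.Y. Lee, B. Neta, J. Džunić, On optimal fourth-order iterative methods free from second derivative and their dynamics, Appl. Math. Comput. 218 (2012) 6427–6438.

[10] H.T. Kung, J.F. Traub, Optimal order of one-point and multipoint iteration, J. ACM 21 (1974) 643–651.

[11] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660, 2026.

[12] I.K. Argyros, S.K. Khattri, An improved semilocal convergence analysis for the midpoint method, J. Numer. Anal. Approx. Theory 45 (2016) 109–127.

[13] A. Melman, Geometry and convergence of Euler's and Halley's methods, SIAM Rev. 39 (1997) 728–735.

[14] J. Segura, The Schwarzian-Newton method for solving nonlinear equations, with applications, arXiv:1505.01983, 2015.

[15] P.S. Bullen, Handbook of Means and Their Inequalities, Kluwer, Dordrecht, 2003.

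[16] W.A. Coppel, The solution of equations by iteration, Proc. Cambridge Philos. Soc. 51 (1955) 41–43.
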